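# Arbitrarily Varying Wiretap Channels with a Jammer That Relays the Codeword: Mean Secrecy Capacity for Three Classes and the Failure of Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jammer who sees the codeword can use the channel states to pass information about it to the eavesdropper. We study this attack on finite arbitrarily varying wiretap channels (AVWCs) under the mean secrecy criterion, in which the eavesdropper knows the common randomness (CR) and the jammer does not. No best channel to the eavesdropper is assumed.

We prove a lower bound and a single-letter upper bound on the secrecy capacity. They yield single-letter formulas in three cases. In the first, the main channel is sufficiently less noisy than the eavesdropper's channel. In the second, the main channel is deterministic and independent of the state. In the third, the main channel is binary symmetric, and the eavesdropper observes the input through a symmetric channel and the state through a separate channel.

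The third class contains channels whose secrecy capacity is positive with two bits of CR per channel use, but zero with subexponentially many codebooks. Hence Ahlswede's elimination technique does not extend to this model. The capacity of a general AVWC in this model remains open.

## I. Introduction

Confidential communication may have to withstand an attacker who listens and another who interferes. The first is modeled by the wiretap channel [1], [2], and the second by the arbitrarily varying channel (AVC). The AVWC contains both.

### A. AVCs with Side Information

CR helps against a jammer, and very little of it is needed: Ahlswede's elimination technique [3] reduces the number of codebooks to a polynomial in the block length. Jammers who know the codeword in advance are studied in [4]–[7]. The capacity then depends on the row convex closure of the channel, and a logarithmic number of random bits still suffices.

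### B. AVWCs

For a jammer without side information, [8] treats the mean secrecy criterion, which averages the leakage over the CR. In [9] it is shown that bounding the leakage for every realization of the CR gives the same capacity. For prescribed error and leakage, a bounded number of codebooks is enough [9, Lemma 8]. Strong and semantic secrecy for general families of jamming strategies are compared in [10].

Janda, Wiese, Jorswieck and Boche [11] introduced the AVWC whose jammer knows the codeword. They use the per-realization criterion and assume a best channel to the eavesdropper. This assumption keeps the jammer from gaining anything by encoding information into the states. An earlier arXiv version of [11] excludes cooperation between the attackers, remarking that it would reduce the capacity to zero.

### C. Relaying without the Codebook

A jammer who does not know the CR sees the codeword but need not know what it means. Toward the eavesdropper he is an oblivious relay [12], [13]. The codeword acts as a channel state known to him, as in Gel'fand–Pinsker coding [14] and state amplification [15]. The bounded storage model [16], [17] is also related: its adversary keeps a short function of a long string and learns the seed later.

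### D. Contribution

We ask how much secrecy survives such a relay, and how much CR it takes. To our knowledge, neither question has been studied for the model of [11].

Theorems 1 and 2 bound the mean secrecy capacity of every finite AVWC. Theorems 3–5 determine it for the three classes in the abstract. Theorem 6 limits what a low CR rate can achieve when the jammer has a separate channel to the eavesdropper. As a consequence, CR of positive rate can be necessary for any positive secrecy rate, although the eavesdropper knows the CR.

| Reference | Jammer sees codeword | Secrecy criterion | Result |
|---|---|---|---|
| [5]–[7] | yes | none | capacity; logarithmic CR suffices |
| [9] | no | mean, per realization | multi-letter capacity; CR of rate zero suffices |
| [11] | yes | per realization | single-letter formula, assuming a best channel |
| This work | yes | mean | capacity for three classes; CR of rate zero can fail |

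Section II describes the model, Section III states the results, and Section IV discusses examples. The proofs are in the appendices.

*Notation.* Logarithms are to base 2, $h$ is the binary entropy, and $[a]^+=\max\{a,0\}$. The mutual information of a joint distribution $\pi$ is $I(\pi)$. Auxiliary random variables have finite alphabets. The binary symmetric channel on $\{\pm1\}$ with crossover probability $(1-a)/2$ is $\mathrm{BSC}_a$. Its capacity is
$$\phi(a)=1-h\Big(\frac{1-a}2\Big)=\frac1{\ln 2}\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)} .\tag{1}$$

## II. System Model

Alice sends $X^n$, and the jammer Jim chooses $S^n$. Bob and Eve receive $Y^n$ and $Z^n$ through memoryless channels $W(y|x,s)$ and $V(z|x,s)$ with finite alphabets. The *row convex closure* $\widehat{\widehat{\mathcal W}}$ consists of the channels $\sum_s\theta(s|x)W(y|x,s)$ with $\theta\in\mathcal P(\mathcal S|\mathcal X)$. Below, $\min_W$ ranges over this set, and $Y$ denotes the output of $W$.

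**Definition 1 (Codes).** A CR assisted code consists of a finite random variable $U$ with values in $\mathcal U_n$ and, for each $u$, a stochastic encoder and a decoder. The message $J$ is uniform on $\{1,\dots,J_n\}$ and independent of $U$. Jim applies a map $f:\mathcal X^n\to\mathcal S^n$. The maximum error and the mean leakage are
$$\hat e_n=\max_f\max_j\Pr\{\hat J\ne j\mid J=j\},\qquad \ell_n=\max_f I(J;Z_f^n|U).$$

**Definition 2 (Mean secrecy capacity).** A rate $R$ is achievable with CR rate $R_0$ if there are codes with
$$\liminf\tfrac1n\log J_n\ge R,\qquad \limsup\tfrac1n\log|\mathcal U_n|\le R_0,\qquad \hat e_n\to0,\qquad \ell_n\to0 .$$
The supremum of these rates is $C(R_0)$. Without a restriction on $\mathcal U_n$ it is denoted by $C$.

Thus $C(0)$ is the capacity with subexponentially many codebooks. The error criterion is that of [11]. The leakage criterion there is $\max_f\max_u I(J;Z_f^n|U=u)\to0$, which lets $f$ be tuned to $u$. In $\ell_n$, as in $\hat e_n$, the map $f$ is fixed before $U$ is drawn.

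**Remark 1.** Let $F$ be independent of $(U,J,X^n)$, and let Jim draw $S^n$ from a kernel $\theta_F(\cdot|X^n)$. Every kernel is a mixture of maps, and mutual information is convex in the channel. Hence the error is still at most $\hat e_n$, and $I(J;Z^n|U,F)\le\ell_n$. Our converses use only average error and $\ell_n=o(n)$.

**Definition 3 ($\eta$-noisier).** Let $0\le\eta\le1$. For a map $t:\mathcal X\to\mathcal S$, let $Z_t$ be the output of $V_t(z|x)=V(z|x,t(x))$, conditionally independent of $Y$ given $X$. The AVWC is *$\eta$-noisier* if
$$I(\Psi;Z_t|Y)\le\eta\, I(\Psi;Y|Z_t)\tag{2}$$
for all $W\in\widehat{\widehat{\mathcal W}}$, all $t$, and all $\Psi\leftrightarrow X\leftrightarrow(Y,Z_t)$.

For $\eta=1$ this says that each $W$ is less noisy than each $V_t$. If the main channel is noiseless, (2) holds with $\eta=0$ for every $V$.

**Definition 4 (Side channel).** The AVWC has a *side channel of capacity $\Gamma$* if $Z=(Z',Z'')$ and
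$$V(z',z''|x,s)=V'(z'|x)\,V''(z''|s),$$
where $V''$ has capacity $\Gamma$.

## III. Main Results

### A. Bounds for Every AVWC

For $(\Psi^n,X^n)$ i.i.d. according to $P_{\Psi X}$, let
$$A(P_{\Psi X})=\limsup_{n\to\infty}\frac1n\max_f I(\Psi^n;Z_f^n).$$
This is the rate at which Jim, seeing only $X^n$, can inform Eve about $\Psi^n$.

**Theorem 1.** For every AVWC and every $P_{\Psi X}$,
$$C\ge\min_W I(\Psi;Y)-A(P_{\Psi X}).$$
If $\Psi$ is a uniform bit, the same bound holds for $C(2)$.

*Proof.* See Appendix B.

For channels $W$ and $B$ with input $X$ and outputs $Y$ and $Y_B$, let $C_{\rm wt}(W,B)$ be the ordinary secrecy capacity [2], and let
$$\Delta(p;W,B)=\sup\big[I(\Psi;Y|Q)-I(\Psi;Y_B|Q)\big].$$
The supremum is over $(Q,\Psi)\leftrightarrow X\leftrightarrow(Y,Y_B)$ with $X\sim p$.

**Theorem 2.** For every AVWC and every finite set $\mathcal T$,
$$C\le\sup_p\ \inf_{W,\,P_{TS|X}}\Big\{[I(T;X)-I(T;Z)]^++\Delta(p;W,P_{TZ|X})\Big\},\tag{3}$$
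where $W\in\widehat{\widehat{\mathcal W}}$ and $(X,T,S,Z)\sim p(x)P_{TS|X}(t,s|x)V(z|x,s)$.

*Proof.* See Appendix C.

In the underlying attack, Jim simulates an additional output $T$ for Eve. The first term in (3) is the uncertainty about $T$ that he fails to remove. The second is the secrecy left once Eve has $T$.

### B. Capacity Formulas

Let
$$R^*=\max_p\Big[\min_W I(p;W)-\max_{\theta\in\mathcal P(\mathcal S|\mathcal X)}I(X,S;Z)\Big],\qquad C_B=\max_p\min_W I(p;W).$$

**Theorem 3.** Every AVWC satisfies $C\ge R^*$. If it is $\eta$-noisier, then $C\le\max\{R^*,\eta C_B\}$. In particular, $C=R^*$ if it is $\eta$-noisier and $R^*\ge\eta C_B$. For a noiseless main channel and arbitrary $V$,
$$C=\max_p\big[H(X)-\max_\theta I(X,S;Z)\big]^+ .$$

**Remark 2.** Fix $0<\eta<1$. Suppose that $|\mathcal X|\ge2$ and that every $W\in\widehat{\widehat{\mathcal W}}$ has positive entries and linearly independent rows. Then the AVWC is $\eta$-noisier with $R^*\ge\eta C_B$ whenever all $V(\cdot|x,s)$ are close enough to a fixed positive distribution. So Theorem 3 gives the capacity on a set of AVWCs with nonempty interior.

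**Theorem 4.** If $Y=g(X)$ for a function $g$, then for arbitrary $V$,
$$C=\max_p\min_{P_{TS|X}}\big[I(T,Y;X)-I(T,Y;Z)\big]^+,\qquad|\mathcal T|=|\mathcal X||\mathcal S|+1 .$$

*Proof of Theorems 3 and 4 and of Remark 2.* See Appendix E.

For the third class, call $V'$ *symmetric* if it draws $r\in[0,1]$ from a finite distribution, independently of the input, and outputs $r$ together with the output of $\mathrm{BSC}_r$. This covers binary symmetric and binary erasure channels.

For a probability measure $\mu$ on $[0,1]$, draw $m\sim\mu$ independently of $r$, and put
$$\xi_\mu=\begin{cases}\dfrac{m+r}{1+mr}&\text{with probability }\dfrac{1+mr}2,\\[2mm]\dfrac{|m-r|}{1-mr}&\text{with probability }\dfrac{1-mr}2.\end{cases}\tag{4}$$
Observing the input through both $\mathrm{BSC}_m$ and $\mathrm{BSC}_r$ is equivalent to observing it through $\mathrm{BSC}_{\xi_\mu}$, with $\xi_\mu$ known. Let
$$\mathcal M_\Gamma=\{\mu:\ \mathbb E\phi(\xi_\mu)\le\mathbb E\phi(r)+\Gamma\}.$$

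**Theorem 5.** Let $\mathcal X=\{\pm1\}$. Suppose that $\widehat{\widehat{\mathcal W}}$ contains $\mathrm{BSC}_\rho$, $0\le\rho\le1$, and that this channel is a degraded version of every member of $\widehat{\widehat{\mathcal W}}$. Suppose also that there is a side channel of capacity $\Gamma$ and that $V'$ is symmetric. Then
$$C=C(2)=\max_{0\le y\le1}\ \min_{\mu\in\mathcal M_\Gamma}\big[\phi(y\rho)-\mathbb E\phi(y\xi_\mu)\big].$$
The capacity is positive if and only if $\mathbb E\xi_\mu^2<\rho^2$ for all $\mu\in\mathcal M_\Gamma$.

*Proof.* See Appendix F.

### C. The Amount of Common Randomness

**Theorem 6.** Let the AVWC have a side channel of capacity $\Gamma$. Let $W\in\widehat{\widehat{\mathcal W}}$ and $C_1=C_{\rm wt}(W,V')$. If $R>0$ is achievable with CR rate $R_0$, then for every integer $K\ge1$,
$$R+\Gamma\le C_1+KR_0+\Big(1+\frac\Gamma R\Big)\Big(R_0+\frac{\log|\mathcal X|}K\Big).\tag{5}$$
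Consequently, $C(0)\le\lim_{R_0\downarrow0}C(R_0)\le[C_1-\Gamma]^+$.

**Corollary 1 (Failure of elimination).** Let the main channel be $\mathrm{BSC}_\rho$ and let $V'=\mathrm{BSC}_r$, with $0<r<\rho<1$. Let the side channel have capacity $\Gamma=\phi(\rho)-\phi(r)$. Then
$$C(0)=0<C(2)=C .$$

*Proof of Theorem 6 and Corollary 1.* See Appendix G.

With few codebooks, Jim can list plausible messages and forward a hash of the list. Each forwarded bit then removes one bit of secrecy. With exponentially many codebooks, he cannot separate the codeword from noise added by Alice, and he spends part of the side channel on describing that noise.

## IV. Discussion

### A. Relation to the Per-Realization Criterion

**Example 1.** Let $Y=X\in\{0,1,2\}$ and $Z=S\in\{0,1\}$. Against a jammer without side information, the secrecy capacity is $\log3$. Under the per-realization criterion it is zero: for a good realization $u$, Jim decodes the message and announces one bit of it. Theorem 3 gives
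$$C=\log3-1\approx0.585 .$$
So the two criteria, which agree in [9], differ when the jammer sees the codeword.

The example has no best channel to the eavesdropper. The expression of [11, Theorem 1] would be at least $\log3-h(1/3)=2/3>C$ here, so it does not extend to this setting.

### B. Example

**Example 2.** Let the main channel be $\mathrm{BSC}_\rho$ with $0<\rho<1$, and let the side channel have capacity $\Gamma$. Let $V'$ deliver the input with probability $\kappa<\rho^2$ and erase it otherwise. Then $\xi_\mu$ equals $1$ with probability $\kappa$ and equals $m$ otherwise.

By Mrs. Gerber's lemma [18], the function $v\mapsto\phi(y\phi^{-1}(v))$ is concave. It is also nondecreasing. Hence a point mass $\mu$ is optimal in Theorem 5, and
$$C=\max_{0\le y\le1}\big[\phi(y\rho)-\kappa\phi(y)-(1-\kappa)\phi(ym)\big],\qquad \phi(m)=\min\Big\{1,\frac{\Gamma}{1-\kappa}\Big\}.$$
With $d=\rho^2-\kappa$, the capacity is positive exactly when
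$$\Gamma<\Gamma^*:=(1-\kappa)\,\phi\big(\sqrt{d/(1-\kappa)}\big).$$
By (1), $\Gamma^*\ge d/(2\ln2)$. If $\kappa>\rho^4$, then (1) and Lemma 6 below give
$$C_1\le\frac1{\ln2}\max_y\Big[\frac{dy^2}2-\frac{(\kappa-\rho^4)y^4}{12}\Big]\le\frac{3d^2}{4(\kappa-\rho^4)\ln2}.$$

Thus $C(0)=0<C$ for all $\Gamma\in[C_1,\Gamma^*)$, and $\Gamma^*/C_1\to\infty$ as $\kappa\uparrow\rho^2$. CR of positive rate can therefore raise the tolerable side channel capacity by an arbitrarily large factor. For $\rho^2=0.5$ and $\kappa=0.45$, the interval contains $[0.014,0.036]$.

### C. Summary

Secrecy can survive a jammer who relays the codeword, provided that he does not know the CR. We found the mean secrecy capacity for three classes of channels and showed that CR of positive rate can be indispensable. We have not determined $C$ for general AVWCs, nor the full function $C(R_0)$.

## Appendix A. Known Results

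**Lemma 1 ([2], [19, Ch. 17]).** Let $(U,J)\leftrightarrow X^n\leftrightarrow(Y^n,Y_B^n)$ have any joint distribution in which the outputs are produced by $W^n$ and $B^n$. Let $p=\frac1n\sum_iP_{X_i}$. Then
$$I(J;Y^n|U)-I(J;Y_B^n|U)\le n\Delta(p;W,B)\le nC_{\rm wt}(W,B).$$
If $W$ is a degraded version of $B$, then $\Delta=0$. If $W$ is less noisy than $B$, then $\Delta\le I(p;W)-I(p;B)$.

The last claim follows by subtracting from $I(X;Y)-I(X;Y_B)$ the nonnegative quantities $I(Q;Y)-I(Q;Y_B)$ and $I(X;Y|Q,\Psi)-I(X;Y_B|Q,\Psi)$.

**Lemma 2 (Marton [20]).** A product distribution $P$ on $\mathcal A^n$ and any distribution $\tilde P$ on $\mathcal A^n$ can be coupled with expected Hamming distance at most $\sqrt{nD(\tilde P\|P)}$.

**Lemma 3 (see [19]).**

(a) If $N$ takes nonnegative integer values, then $H(N)\le\log(e(1+\mathbb EN))$.

(b) If two random sequences in $\mathcal A^n$ have expected Hamming distance at most $n\tau$ with $\tau\le\frac12$, their entropies differ by at most $n(h(\tau)+\tau\log|\mathcal A|)$.

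(c) Fix a sequence $b^n$ and a joint type $\pi$ compatible with it. A uniform sequence from the other marginal type class of $\pi$ has joint type $\pi$ with $b^n$ with probability $2^{-nI(\pi)+O(\log n)}$. For an i.i.d. sequence, this probability is at most $2^{-nI(\pi)}$.

## Appendix B. Proof of Theorem 1

Write $A=A(P_{\Psi X})$ and $I_0=\min_WI(\Psi;Y)$. We may assume that $I_0>A$ and that all letters of $\Psi$ have probability at least $p_{\min}>0$.

### A. A Uniform Tail Bound

For a map $f$, let $P$ be the distribution of $(\Psi^n,X^n,Z_f^n)$, and let
$$\imath=\log\frac{P(\Psi^n,Z^n)}{P(\Psi^n)P(Z^n)}.$$
The following lemma uses a change of measure, as in [20], [21].

**Lemma 4.** For each $\delta>0$ there is a $\gamma>0$ such that $P\{\imath>n(A+\delta)\}\le2^{-n\gamma}$ for all large $n$ and all $f$.

*Proof.* Suppose that the event has probability $2^{-n\tau^2}>0$. Let $\tilde P$ be $P$ conditioned on it, and let $(\tilde\Psi^n,\tilde X^n,\tilde Z^n)\sim\tilde P$. Then $D(\tilde P\|P)=D(\tilde P_{\Psi Z}\|P_{\Psi Z})=n\tau^2$, and no marginal divergence is larger. Hence
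$$I(\tilde\Psi^n;\tilde Z^n)=\mathbb E_{\tilde P}\,\imath+D(\tilde P_{\Psi Z}\|P_{\Psi Z})-D(\tilde P_\Psi\|P_\Psi)-D(\tilde P_Z\|P_Z)\ge n(A+\delta-\tau^2).\tag{6}$$

We now build a stochastic jamming strategy that nearly reproduces $\tilde P$.

1. By Lemma 2, couple an i.i.d. sequence $X^n$ with $\tilde X^n$ at expected distance at most $n\tau$. Put $S^n=f(\tilde X^n)$.
2. The distribution $P(\psi^n,z^n|x^n)$ is a product for every $x^n$. Given $\tilde X^n$, and independently of $X^n$, couple $(\tilde\Psi^n,\tilde Z^n)$ with $(\bar\Psi^n,\bar Z^n)\sim P(\cdot|\tilde X^n)$. By Lemma 2, the chain rule and Jensen's inequality, the expected distance is at most $n\tau$.
3. Where $X_i=\tilde X_i$, put $(\Psi_i,Z_i)=(\bar\Psi_i,\bar Z_i)$. Elsewhere, draw $(\Psi_i,Z_i)$ afresh from $P_{\Psi|X}(\cdot|X_i)V(\cdot|X_i,S_i)$.

Given $(X^n,\tilde X^n)$, the pair $(\Psi^n,Z^n)$ has distribution $\prod_iP_{\Psi|X}(\cdot|X_i)V(\cdot|X_i,S_i)$. It therefore arises from a stochastic jamming strategy. By convexity, $I(\Psi^n;Z^n)\le n(A+\delta/2)$ for large $n$, uniformly in $f$.

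Its expected distance from $(\tilde\Psi^n,\tilde Z^n)$ is at most $2n\tau$. If $\tau\le\frac14$, apply Lemma 3(b) to the three entropies in the mutual information. With (6), this gives
$$\delta/2\le\tau^2+3\big(h(2\tau)+2\tau\log(|\Psi||\mathcal Z|)\big).$$
So $\tau$ is bounded below by a positive constant that depends only on $\delta$ and the alphabets. ∎

### B. Codebook Generation

Fix a small $\delta>0$. Let $J_n=\lfloor2^{n(I_0-A-4\delta)}\rfloor$ and $L_n=\lceil2^{n(A+2\delta)}\rceil$. The CR is a codebook $U=\{\Psi^n(j,l)\}$ of pairwise independent words, each with distribution $P_\Psi^n$. To send $j$, Alice picks $l$ uniformly and passes $\Psi^n(j,l)$ through $P_{X|\Psi}^n$.

If $\Psi$ is a uniform bit, then $J_nL_n\le2^n$ for large $n$. Identify the pairs $(j,l)$ with distinct elements $v\in\mathbb F_{2^n}$, and use the words $av+b$ with $a,b$ independent and uniform. This takes $2n$ bits of CR.

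### C. Error Analysis

Bob looks for the unique word whose joint type $\pi$ with $Y^n$ satisfies $I(\pi)\ge I_0-\delta$.

Fix $j$ and $f$. Averaged over $U$, the transmitted pair $(\Psi^n,X^n)$ is i.i.d. Given $X^n=x^n$, the pairs $(\Psi_i,Y_i)$ are independent. Their expected joint type is
$$\sum_{x,s}\hat p(x)\,\hat\theta(s|x)\,P_{\Psi|X}(\psi|x)\,W(y|x,s),$$
where $\hat p\,\hat\theta$ is the joint type of $(x^n,f(x^n))$. By Chebyshev's inequality and continuity, the transmitted word passes the test with probability tending to one, uniformly in $j$ and $f$.

Any other word is independent of $Y^n$. By Lemma 3(c), the probability that some other word passes is at most $2^{-n\delta+O(\log n)}$.

### D. Leakage Analysis

Fix $f$. It determines a channel $K$ from $\Psi^n$ to $Z^n$ that does not depend on $U$. As in [22],
$$I(J;Z^n|U)\le\mathbb E\log\frac{L_n^{-1}\sum_{l'}K(Z^n|\Psi^n(J,l'))}{P(Z^n)}\le\mathbb E\log\Big(1+\frac{2^\imath}{L_n}\Big).$$
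The second step is Jensen's inequality, applied given the transmitted word and $Z^n$, together with pairwise independence. Since $2^\imath\le p_{\min}^{-n}$, Lemma 4 gives
$$\ell_n\le\log(1+2^{-n\delta})+2^{-n\gamma}\log(1+p_{\min}^{-n})\to0 .$$
Letting $\delta\to0$ proves the theorem. ∎

## Appendix C. Proof of Theorem 2

Take a sequence of reliable and secure codes, and let $\hat P$ be the type of $X^n$. Then $H(\hat P)=O(\log n)$. For each type $p$, choose $W^p$ and $P^p_{TS|X}$ within $\epsilon$ of the infimum in (3). Jim knows $\hat P$, so he can adapt to it.

### A. The Attack on Bob

Jim draws the states memorylessly so that Bob's channel is $W^{\hat P}$. Fano's inequality gives
$$\log J_n\le I(J;Y^n|U,\hat P)+o(n).\tag{7}$$

### B. The Attack on Eve

We use channel simulation by types, as in [23]. For each type $\nu$ on $\mathcal T$, let $F$ contain an infinite list of independent uniform sequences of type $\nu$. Given $X^n=x^n$ of type $p$, Jim proceeds as follows.

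1. He passes $x^n$ through $(P^p_{T|X})^n$ and keeps only the resulting joint type $\pi$.
2. In the list for the $\mathcal T$-marginal of $\pi$, he takes the first sequence $T^n$ that has joint type $\pi$ with $x^n$.
3. He draws $S^n$ from $(P^p_{S|TX})^n$.

Averaged over $F$, the sequence $T^n$ is uniform on the conditional type class given $(x^n,\pi)$. Hence, given $(U,J,X^n)$, the pair $(T^n,Z^n)$ is exactly the output of the memoryless channel $P^{\hat P}_{TZ|X}$. Since $F$ is independent of $(U,J,\hat P)$, Remark 1 yields
$$\begin{aligned}I(J;T^n,Z^n|U,\hat P)&\le I(J;Z^n|U,F,\hat P)+H(T^n|Z^n,F,\hat P)\\&\le H(T^n|Z^n,F,\hat P)+o(n).\end{aligned}\tag{8}$$

### C. Eve's Uncertainty about $T^n$

Let $\sigma$ be the joint type of $(T^n,Z^n)$. Let $N$ be the number of sequences rejected in step 2 that have joint type $\sigma$ with $Z^n$. Then $T^n$ is a function of $(F,Z^n,\sigma,N)$.

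Let $\alpha$ be the probability that a list entry has joint type $\pi$ with $x^n$. Let $\beta$ be the probability that a fresh entry has joint type $\sigma$ with a given $z^n$ of the appropriate type.

Given $(X^n,\pi)$, the rejected entries are independent of $(T^n,Z^n)$. Their expected number is $(1-\alpha)/\alpha$, and each is counted in $N$ with probability at most $\beta/(1-\alpha)$. If $\alpha=1$, then $N=0$. By Lemma 3(c),
$$\mathbb E[N|\pi,\sigma]\le\beta/\alpha\le2^{n(I(\pi)-I(\sigma))+O(\log n)}.$$
Lemma 3(a) and type counting now give
$$H(T^n|Z^n,F,\hat P)\le n\,\mathbb E[I(\pi)-I(\sigma)]^++O(\log n).$$

Given $X^n$ of type $p$, the types $\pi$ and $\sigma$ have means $P^p_{XT}$ and $P^p_{TZ}$, and each entry has variance at most $1/n$. Mutual information is uniformly continuous on the fixed alphabets. Therefore
$$H(T^n|Z^n,F,\hat P)\le n\sum_p\Pr\{\hat P=p\}\,[I_p(T;X)-I_p(T;Z)]^++o(n).\tag{9}$$

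### D. Combining the Attacks

Both attacks act on the same $(U,J,X^n)$. Given $\hat P=p$, the average input distribution is $p$, so Lemma 1 gives
$$I(J;Y^n|U,\hat P=p)-I(J;T^n,Z^n|U,\hat P=p)\le n\Delta(p;W^p,P^p_{TZ|X}).$$
Average this over $p$ and combine it with (7)–(9). Letting $n\to\infty$ and then $\epsilon\to0$ proves (3). ∎

## Appendix D. Single-Letter Bounds on $A$

The next lemma adapts the converse arguments of [14] and [13].

**Lemma 5.**

(a) For every AVWC, $A(P_{\Psi X})\le\sup_{P_{TS|\Psi X}}[I(\Psi,T;Z)-I(T;X|\Psi)]$.

(b) With a side channel of capacity $\Gamma$, $A(P_{\Psi X})\le\sup I(\Psi;T,Z')$, where the supremum is over $T\leftrightarrow X\leftrightarrow(\Psi,Z')$ with $I(X;T|Z')\le\Gamma$.

*Proof.* (a) Let $T_i=(\Psi^{i-1},\Psi_{i+1}^n,X_{i+1}^n,Z^{i-1})$. Then
$$\begin{aligned}I(\Psi^n;Z^n)&=\sum_i\big[I(\Psi^n,X_{i+1}^n;Z^i)-I(\Psi^n,X_i^n;Z^{i-1})\big]\\&=\sum_i\big[I(\Psi^n,X_{i+1}^n;Z_i|Z^{i-1})-I(X_i;Z^{i-1}|\Psi^n,X_{i+1}^n)\big]\\&\le\sum_i\big[I(\Psi_i,T_i;Z_i)-I(X_i;T_i|\Psi_i)\big].\end{aligned}$$
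The first sum telescopes, and the last step uses the independence of the pairs $(\Psi_i,X_i)$. Since $(\Psi_i,T_i)\leftrightarrow(X_i,S_i)\leftrightarrow Z_i$, each summand is at most the stated supremum.

(b) Let $T_i=(Z''^n,X^{i-1},Z'^n_{i+1})$, so that $T_i\leftrightarrow X_i\leftrightarrow(\Psi_i,Z_i')$. Given $X^{i-1}$, the pair $(\Psi^{i-1},Z'^{i-1})$ is independent of all remaining variables. Hence
$$I(\Psi^n;Z^n)\le\sum_iI(\Psi_i;Z^n,\Psi^{i-1},X^{i-1})=\sum_iI(\Psi_i;T_i,Z'_i)$$
and
$$\sum_iI(X_i;T_i|Z'_i)=I(X^n;Z''^n|Z'^n)\le I(S^n;Z''^n)\le n\Gamma .$$
Choose the index $i$ uniformly at random and include it in $T$. ∎

## Appendix E. Proof of Theorems 3 and 4

### A. Theorem 3

For achievability, take $\Psi=X$. Lemma 5(a) gives $A\le\max_\theta I(X,S;Z)$, so $C\ge R^*$ by Theorem 1.

For the converse, fix $p$. Let $W$ minimize $I(p;W)$, and let $\theta$ maximize $I(X,S;Z)$. Let $T_0:\mathcal X\to\mathcal S$ be a random map, independent of $X$, with $T_0(x)\sim\theta(\cdot|x)$ for each $x$. Put $S=T_0(X)$. Let $T_1$ be a fresh output of $W$ with probability $1-\eta$, and an erasure symbol otherwise. Put $T=(T_0,T_1)$.

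By the chain rule, (2) is equivalent to
$$\eta\, I(\Psi;Z_t)+(1-\eta)\,I(\Psi;Y,Z_t)\le I(\Psi;Y).\tag{10}$$
Averaging over $t=T_0$ shows that $W$ is less noisy than $P_{TZ|X}$. By Lemma 1, the expression in braces in (3) is at most
$$[I(T;X)-I(T;Z)]^++I(X;Y)-I(X;T,Z).$$

If $I(T;X)>I(T;Z)$, this equals $I(X;Y)-I(X,T;Z)=I(X;Y)-I(X,S;Z)\le R^*$. Otherwise it is at most $I(X;Y)-I(X;T_1)=\eta I(X;Y)\le\eta C_B$. ∎

### B. Remark 2

Inequality (10) holds for all $\Psi$ if the function
$$p\mapsto I(p;W)-\eta I(p;V_t)-(1-\eta)I(p;W\otimes V_t)$$
is concave. Here $W\otimes V_t$ is the channel $X\to(Y,Z_t)$.

When all $V(\cdot|x,s)$ coincide, this function is $\eta I(p;W)$. Its Hessian is negative definite, uniformly in $p$ and $W$, by linear independence of the rows and compactness. All channel entries are positive, so the Hessian depends continuously on $V$. Concavity therefore persists under small perturbations of $V$. As the perturbation vanishes, $R^*\to C_B>\eta C_B$. ∎

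### C. Theorem 4

First, note that
$$I(T,Y;X)-I(T,Y;Z)=H(X)-H(Z)-[H(X|T,Y)-H(Z|T,Y)].$$
For each $y$, Carathéodory's theorem lets us retain at most $|\mathcal X||\mathcal S|+1$ values of $T$ while preserving $P_{XS|Y=y}$ and the contribution of $y$ to the bracket. The cardinality restriction thus loses nothing.

For achievability, use $\Psi=Y$ in Theorem 1 and Lemma 5(a), together with $H(Y)+I(T;X|Y)=I(T,Y;X)$.

For the converse, use $(T,g(X))$ as the auxiliary variable in Theorem 2. Bob's channel is then a degraded version of the enhanced channel to Eve, so $\Delta=0$. ∎

## Appendix F. Proof of Theorem 5

### A. The Wiretap Channel without a Jammer

The computation below follows the approach of [24]. The second-moment criterion is the less noisy comparison of [25].

**Lemma 6.** Let $\xi$ be a random variable in $[0,1]$, and let $\Phi(y)=\phi(y\rho)-\mathbb E\phi(y\xi)$.

(a) $\Phi$ is quasi-concave on $[0,1]$.

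(b) $\max\Phi>0$ if and only if $\mathbb E\xi^2<\rho^2$.

(c) If $\xi$ has finite range and $B$ is $\mathrm{BSC}_\xi$ with $\xi$ revealed, then $C_{\rm wt}(\mathrm{BSC}_\rho,B)=\max\Phi$.

*Proof.* The function $\Phi$ is even, and $\Phi(0)=\Phi'(0)=0$. For $0\le y<1$,
$$(1-\rho^2y^2)^2\,\Phi''(y)\ln2=\mathbb E\Big[(\rho^2-\xi^2)\,\frac{1-\rho^2y^2}{1-\xi^2y^2}\Big].$$
The fraction decreases in $y$ when $\xi<\rho$ and increases when $\xi>\rho$. So the right side is nonincreasing, and its value at $y=0$ is $\rho^2-\mathbb E\xi^2$. It follows that $\Phi$ is convex and nondecreasing on some interval $[0,y_0]$ and concave on $[y_0,1]$. This proves (a) and (b).

For (c), choose a maximizer $y^*\ge y_0$. Let $\bar\Phi$ equal $\Phi(y^*)$ on $[-y^*,y^*]$ and $\Phi$ elsewhere. Then $\bar\Phi$ is concave and $0\le\bar\Phi-\Phi\le\Phi(y^*)$. For any $\Psi$,
$$I(\Psi;Y)-I(\Psi;Y_B)=\mathbb E\,\Phi(\mathbb E[X|\Psi])-\Phi(\mathbb EX)\le\bar\Phi(\mathbb EX)-\Phi(\mathbb EX)\le\Phi(y^*).$$
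Equality holds when $\Psi$ is a uniform bit and $P_{X|\Psi}=\mathrm{BSC}_{y^*}$. ∎

Write $\Phi(y,\mu)=\phi(y\rho)-\mathbb E\phi(y\xi_\mu)$. This function is continuous, affine in $\mu$ and quasi-concave in $y$. The set $\mathcal M_\Gamma$ is nonempty, convex and weakly compact. Sion's minimax theorem [26] therefore gives
$$C^*:=\max_y\min_{\mu\in\mathcal M_\Gamma}\Phi(y,\mu)=\min_{\mu\in\mathcal M_\Gamma}\max_y\Phi(y,\mu).\tag{11}$$
By Lemma 6(b), $C^*>0$ exactly under the condition stated in the theorem.

### B. Achievability

Let $\Psi$ be a uniform bit and $P_{X|\Psi}=\mathrm{BSC}_y$. Then $\min_WI(\Psi;Y)=\phi(y\rho)$.

Take any $T$ that is admissible in Lemma 5(b), and let $\mu$ be the distribution of $|\mathbb E[X|T]|$. The channels $P_{\Psi|X}$ and $V'$ commute with a change of sign. Hence $H(X|Z',T=t)$ and $H(\Psi|Z',T=t)$ depend only on $m=|\mathbb E[X|T=t]|$, and they equal their values for an observation through $\mathrm{BSC}_m$. Thus
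$$I(X;T|Z')=\mathbb E\phi(\xi_\mu)-\mathbb E\phi(r),\qquad I(\Psi;T,Z')=\mathbb E\phi(y\xi_\mu).$$
In particular, $\mu\in\mathcal M_\Gamma$. Theorem 1 now gives $C(2)\ge C^*$.

### C. Converse

Let $\epsilon>0$, and round a minimizer on the right of (11) to a fine grid. This gives a finitely supported $\mu\in\mathcal M_{\Gamma+\epsilon}$ with $\max_y\Phi(y,\mu)\le C^*+\epsilon$.

Let $T'$ consist of $m\sim\mu$ and an observation of $X$ through $\mathrm{BSC}_m$. Let $S$ be independent of $(X,T')$ and achieve the capacity of $V''$. In Theorem 2, take $W=\mathrm{BSC}_\rho$ and $T=(T',S)$. Then
$$I(T;X)-I(T;Z)=I(X;T'|Z')-\Gamma .$$
The quantity $I(X;T'|Z')=H(T'|Z')-H(T'|X)$ is concave in $p$ and invariant under a change of sign. It is therefore largest for uniform $p$, where it is at most $\Gamma+\epsilon$. So the first term in (3) is at most $\epsilon$.

The channel $P_{TZ|X}$ is equivalent to $\mathrm{BSC}_{\xi_\mu}$ with $\xi_\mu$ revealed. Lemmas 1 and 6(c) give $\Delta\le C^*+\epsilon$. Hence $C\le C^*+2\epsilon$. ∎

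## Appendix G. Proof of Theorem 6 and Corollary 1

Take codes that achieve $R$ with CR rate $R_0$. Put $R_n=\frac1n\log J_n$ and $\delta=R_0+\frac1K\log|\mathcal X|$. Let $Y^n$ be the output of $W^n$. By Fano's inequality, $R_n$ is bounded, and
$$H(U,J|X^n)\le H(U,J|Y^n)\le nR_0+o(n).\tag{12}$$

### A. A List That Nearly Determines the Message

Given $X^n$, Jim draws $N_1,\dots,N_K$ independently from the posterior $P_{UJ|X^n}$. He sets $M=(N_1,\dots,N_K)$. Conditioning on several exchangeable samples is familiar from correlation rounding [27].

Each $(N_k,X^n,Y^n)$ is distributed as $((U,J),X^n,Y^n)$. By (12), both $H(M|X^n)$ and $H(M|Y^n)$ are at most $nKR_0+o(n)$. In particular, $H(M)\le nK\delta+o(n)$.

The variables $(U,J),N_1,\dots,N_K$ are exchangeable. Hence $H(U,J|M)\le H(N_k|N_1,\dots,N_{k-1})$ for every $k$, and summing over $k$ gives
$$H(J|M)\le H(M)/K\le n\delta+o(n).\tag{13}$$
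By Lemma 1,
$$H(M|Z'^n)=H(M|Y^n)+I(M;Y^n)-I(M;Z'^n)\le n(KR_0+C_1)+o(n).\tag{14}$$

### B. Forwarding a Hash

Fix $0\le\Gamma'<\Gamma$, or $\Gamma'=0$ if $\Gamma=0$, and let $b=\lfloor n\Gamma'\rfloor$. Let $F$ be a uniformly random function from the range of $M$ to $\{0,1\}^b$. Jim sends $F(M)$ over $V''$ with a code of vanishing maximum error. Put $O=(Z'^n,F,F(M))$. Remark 1 and Fano's inequality give
$$H(J|O)\ge H(J|O,U)\ge nR_n-o(n).\tag{15}$$

Order the values of $M$ by decreasing posterior probability given $Z'^n$, breaking ties by a fixed rule. Let $L$ be the number of values that precede $M$ and have the same hash. Then $M$ is a function of $(O,L)$.

Let $\Lambda=-\log P(M|Z'^n)$ and $G=\lceil[\Lambda-b]^+\rceil$. At most $2^\Lambda$ values precede $M$, and $F$ is independent of $(M,Z'^n)$. Hence $\mathbb E[L|G=g]\le2^g$. By Lemma 3(a), $H(L|G=g)\le g+3$, and so
$$H(J|O,G=g)\le\min\{nR_n,\ H(J|M,G=g)+g+3\}.\tag{16}$$
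Since $\mathbb EG=O(n)$, Lemma 3(a) also gives $H(G)=O(\log n)$. Thus (15) remains true with additional conditioning on $G$.

### C. Conclusion

Let $q=\Pr\{G=0\}=\Pr\{\Lambda\le b\}$. In (16), use the second bound for $g=0$ and the first bound for all other $g$. With (13) and (15), this gives $qR_n\le\delta+o(1)$. Hence $q\le\delta/R+o(1)$.

Next, use the second bound for all $g$. Since $\mathbb EG\le H(M|Z'^n)-b(1-q)+1$, inequalities (13)–(15) give
$$R_n\le\delta+KR_0+C_1-\Gamma'(1-q)+o(1).$$
Insert the bound on $q$, and let $n\to\infty$ and $\Gamma'\to\Gamma$. This proves (5).

If $R>[C_1-\Gamma]^+$, then (5) fails once $K$ is chosen large and $R_0$ is then chosen small. This proves the last assertion of Theorem 6. ∎

### D. Corollary 1

Here $C_1=\phi(\rho)-\phi(r)=\Gamma$ by [1], so $C(0)=0$ by Theorem 6.

Every $\mu\in\mathcal M_\Gamma$ satisfies $\mathbb E\phi(\xi_\mu)\le\phi(\rho)$. By (1), the function $v\mapsto\phi(\sqrt v)$ is strictly increasing and strictly convex. Jensen's inequality gives $\mathbb E\xi_\mu^2\le\rho^2$, with equality only if $\xi_\mu=\rho$ almost surely.

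This cannot happen. For $0<m<1$, the two values in (4) are distinct and both have positive probability. For $m=0$ and $m=1$, the value is $r$ and $1$, respectively. Hence $\mathbb E\xi_\mu^2<\rho^2$ for all $\mu\in\mathcal M_\Gamma$, and Theorem 5 gives $C=C(2)>0$. ∎
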